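# Prefixes Cancel the Pass Rate: Agnostic RL on Hard Problems from Covering Off-Policy Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With only an outcome verifier, the worst-case cost of competing with a policy $\pi$ is proportional to $K/p$. Here $p$ is the pass rate of the base model, and $K$ bounds the likelihood ratio of $\pi$ to the base model *conditioned on success*. We prove that off-policy prefixes remove the factor $1/p$ for every finite policy class $\Pi$, under two conditions. The prefixes must cover contexts that behave like those $\pi$ visits, and each single step of $\pi$ must be reachable by exploration. The number of verifier calls is linear in $K\log|\Pi|$ and polynomial in the horizon, the inverse accuracy and the constants in these two conditions. The algorithm never trains on prefix tokens. It needs no critic and no realizability or completeness assumption. Training on prefixed problems alone already gives a pass@$k$ guarantee on unprefixed problems, with polynomial $k$. A lower bound shows that the factor $K\log|\Pi|$ is necessary, up to polynomial factors in the horizon. The upper bound also holds in general MDPs with terminal rewards and hybrid resets. The guarantees are statistical, and a variant is efficient given an optimization oracle over $\Pi$.

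## 1 Introduction

On a problem with pass rate $p$, reinforcement learning (RL) waits about $1/p$ rollouts for its first reward. PrefixRL (Setlur et al., 2026) shortens the wait by starting rollouts from prefixes of old traces and training only on the completions. Empirically, the gains reach the original problems, even when another model family wrote the prefixes.

The existing guarantee assumes that an optimal policy in the learner's class generates the traces. It also assumes a critic class that contains the $Q$-function of every policy in the class. The first assumption excludes traces that the learner cannot imitate, although these are a main reason to condition instead of imitating.

Weakening these assumptions runs into a known obstacle. When start states only *cover* the states of a good policy, an error at one step can be multiplied at every earlier step. Classical methods prevent this by assuming that the class is closed under policy improvement (Kakade and Langford, 2002; Bagnell et al., 2003). Without that assumption, learning from a reset distribution has exponential lower bounds (Krishnamurthy et al., 2025; Li, 2026).

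We identify a quantity that controls the problem with no structure on the class. Let $\mu$ be the base model conditioned on success, which is the law that rejection sampling produces. Suppose $\pi\le K\mu$ on the correct responses of $\pi$. Then $K$ measures how unusual these responses are *among correct ones*. It can equal $1$ however small $p$ is.

***Covering prefixes remove the pass rate.*** Under the two conditions in the abstract, our algorithm PrefixMix competes with $\pi$ at a cost linear in $K\log|\Pi|$, and $p$ does not appear (Theorem 3.2). The prefixes may have probability zero under every policy in the class, and most of them may be misleading.

***Prefixed training transfers to unprefixed problems.*** Under the same conditions, the learner reaches high no-prefix pass@$k$ before it has sampled any no-prefix problem (Theorem 4.1). If the class contains $\mu$, it can simulate rejection sampling on new problems at polynomial cost (Corollary 4.2).

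***The remaining factor is necessary.*** Fix the accuracy and the constants in the two conditions, and ignore polynomial factors in the horizon. The worst-case cost is then $K\log|\Pi|$ with prefixes and $K\log|\Pi|/p$ without them (Proposition 5.1).

## 2 Preliminaries

***Setup.*** A response has $H$ steps from a countable set. A step may be a token or a block of tokens. A *context at level $h$* is a string together with a budget of $H-h$ further steps, and appending a step raises the level by one. Problems $x\sim\rho_0$ are contexts at level $0$.

A policy $\sigma$ gives probability $\sigma(y\mid s)$ to a completion $y$ of context $s$. A verifier call returns $r(sy)\in[0,1]$. For a trace $(x,y)$, let $s_h=(x,y_{\le h})$ and let $y_{>h}$ be the remaining steps. We write $P^\sigma$ for the law of the trace and $J(\sigma)=\mathbb E_{P^\sigma}[r]$ for the no-prefix reward.

The learner has a finite class $\Pi$, a base policy $\pi^0$ and an exploration policy $\kappa$, such as $\pi^0$ or the uniform policy. It can sample from these and evaluate their likelihoods. The policy $\kappa\circ\sigma$ takes one step from $\kappa$ and then follows $\sigma$. A *mixture* draws one member of $\Pi$ and follows it for the whole completion.

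***The rejection-sampling law.*** Define

$$V(s)=\sum_y\pi^0(y\mid s)\,r(sy),\qquad \mu(y\mid s)=\frac{\pi^0(y\mid s)\,r(sy)}{V(s)},$$

with $\mu=0$ when $V=0$. The pass rate of problem $x$ is $p_x=V(x)$.

***Source of prefixes.*** For $1\le h<H$, the learner can draw level-$h$ contexts from a distribution $\rho_h$ and complete each one several times. We call these contexts *prefixes*. Their author and length are unrestricted, since $h$ only specifies the remaining budget.

## 3 PrefixMix: Fitting a Mixture to Verified Completions

PrefixMix works backward from the shortest budget. At each level it samples completions using the mixture from the previous stage, keeps one, and fits a new mixture.

***Choosing a completion.*** The routine $\mathrm{Resample}(u,g,M)$ draws $M$ independent completions from $g(\cdot\mid u)$ and verifies them. It returns one with probability proportional to

$$\pi^0(y\mid u)\,r(uy)\,/\,g(y\mid u),$$

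or returns $\bot$ if all weights are zero.

**Algorithm 1 (PrefixMix).** The parameters are $\eta,n,M,R,n_0$.

*Phase 1: prefixed problems.* Let $q_H$ give the empty completion probability one. For $h=H-1,\dots,1$:

1. Set $g_h=\kappa\circ q_{h+1}$, and let $w_1$ be uniform on $\Pi$.
2. For $t=1,\dots,n$, let $q^t=\sum_\sigma w_t(\sigma)\,\sigma$. Draw $u\sim\rho_h$ and $y=\mathrm{Resample}(u,g_h,M)$. If $y=\bot$ or $q^t(y\mid u)=0$, leave the weights unchanged. Otherwise set
$$w_{t+1}(\sigma)=w_t(\sigma)\Big(1-\eta+\eta\,\frac{\sigma(y\mid u)}{q^t(y\mid u)}\Big).\tag{3.1}$$
3. Set $q_h=\frac1n\sum_{t=1}^nq^t$.

*Phase 2: no-prefix problems.* Draw and verify $n_0$ traces $(x_i,y_i)$ from $g_0=\kappa\circ q_1$. Return

$$\hat\pi\in\arg\max_{\sigma\in\Pi}\ \sum_i r(x_iy_i)\,\min\Big\{\frac{\sigma(y_i\mid x_i)}{g_0(y_i\mid x_i)},\,R\Big\}.$$

Update (3.1) is the Soft-Bayes rule of Orseau et al. (2017). The likelihood of a prefix is never evaluated.

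### 3.1 Guarantees for Arbitrary Policy Classes

Fix a comparator $\pi\in\Pi$ and a set $G$ of its traces, and let $J_G=\mathbb E_{P^\pi}[r\,\mathbf 1_G]$. Taking $G$ to be all traces with positive reward gives $J_G=J(\pi)$. A smaller $G$ lets the conditions below fail on some traces.

For $B\ge1$, a context $u$ is a *stand-in* for a context $s$ of the same level if every $y$ with $sy\in G$ satisfies

$$\mu(y\mid u)\ge\frac{\mu(y\mid s)}{B},\qquad \frac{\sigma(y\mid s)}{B}\le\sigma(y\mid u)\le B\,\sigma(y\mid s)\quad\text{for all }\sigma\in\Pi\cup(\kappa\circ\Pi).\tag{3.2}$$

The two contexts need not share any text.

**Assumption 3.1 (Coverage of one comparator).** For constants $A,B,C,K\ge1$:

1. *Coverage given success.* $\pi(y\mid x)\le K\mu(y\mid x)$ on $G$.
2. *One-step exploration.* $\pi(y_{h+1}\mid s_h)\le A\,\kappa(y_{h+1}\mid s_h)$ at every step of every trace in $G$.
3. *Prefix coverage.* For $1\le h<H$, let $S_h$ be the set of level-$h$ contexts of traces in $G$. Each $s\in S_h$ has a distribution $T_h(\cdot\mid s)$ over its stand-ins such that, for all $u$,
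$$\sum_{s\in S_h}P^\pi(s)\,T_h(u\mid s)\le C\rho_h(u).$$

The learner knows the four constants, but not $\pi$, $G$ or $T_h$. We can take $K=1$ if $\pi=\mu$, or if each problem has a single rewarded response and $\pi^0$ supports it. For uniform $\kappa$, we can take $A$ to be the vocabulary size.

***MDPs are a special case.*** Take Markov policies and a reward that depends on the final state. Let a step be an action together with the next state. Transition probabilities cancel from every ratio in Algorithm 1. Histories ending in the same state are stand-ins with $B=1$, and uniform exploration gives $A=|\mathcal A|$. Condition 3 then follows from single-policy concentrability, $d^\pi_h\le C\rho_h$. Drawing a reset state and rolling out from it repeatedly is the *hybrid resets* model of Krishnamurthy et al. (2025).

**Theorem 3.2 (Agnostic learning from prefixes).** Let $\varepsilon,\delta\in(0,1)$ and suppose Assumption 3.1 holds. With the parameters in (A.1), PrefixMix makes

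$$O\!\left(K\cdot\frac{AB^4C^2H^3}{\varepsilon^4}\,\log\frac{2H|\Pi|}{\delta}\right)$$

rollouts and verifier calls. With probability at least $1-\delta$, it returns $\hat\pi\in\Pi$ with $J(\hat\pi)\ge J_G-\varepsilon$.

***Why errors add across levels.*** Two things prevent them from multiplying. First, resampling aims at the same law $\mu$ at every level. The previous mixture only has to propose a completion often enough, and the weights correct its other distortions. Second, on *any* data distribution, update (3.1) yields a mixture whose likelihood is rarely far below that of $\pi$. Misleading prefixes can add other policies to the mixture, but they cannot displace $\pi$. Each level therefore loses a small set of traces and restores the same likelihood-ratio bound on the rest.

The class need not contain $\mu$, and the error in approximating $\mu$ enters with coefficient one.

**Corollary 3.3 (Misspecified classes).** Let $r$ be binary and all $p_x>0$. Suppose condition 2 holds for every policy in $\Pi$ on all traces. Suppose condition 3 holds with $P^\mu$ in place of $P^\pi$ and with $G$ its support. Run PrefixMix with $K=2/\varepsilon$ and with $2C/\varepsilon$ in place of $C$. With probability at least $1-\delta$,

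$$J(\hat\pi)\ge1-\min_{\sigma\in\Pi}\mathrm{TV}(P^\sigma,P^\mu)-2\varepsilon.$$

***Computation.*** Update (3.1) takes time linear in $|\Pi|$. It can be replaced by calls to an oracle that maximizes $\sum_if_i(\sigma(y_i\mid u_i))$ over $\sigma\in\Pi$, for given nondecreasing functions $f_i$.

**Proposition 3.4 (Oracle version).** In addition to Assumption 3.1, suppose $\kappa\in\Pi$ and $\sigma(a\mid s)\le A\kappa(a\mid s)$ for all $\sigma\in\Pi$, steps $a$ and contexts $s$. Then the accuracy guarantee of Theorem 3.2 can be achieved with numbers of verifier calls, oracle calls and mixture components polynomial in $A,B,C,K,H,1/\varepsilon$ and $\log(2|\Pi|/\delta)$.

> **Takeaway.** Given prefix coverage and one-step exploration, a good policy only has to be plausible under the base model conditioned on success. The rarity of success does not enter the bound.

## 4 Back-Generalization from Prefixed Problems Alone

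Setlur et al. (2026) use *back-generalization* for no-prefix gains obtained by training only on prefixed problems. Phase 1 is training of this kind. Let $R=2304\,AB^3CKH/\varepsilon^2$.

**Theorem 4.1 (No-prefix pass@$k$).** Let $r$ be binary and suppose Assumption 3.1 holds. With probability at least $1-\delta$, the policy $g_0$ obtained from Phase 1 has no-prefix pass@$k$ at least $J_G-\varepsilon$, for $k=\lceil R\log(2/\varepsilon)\rceil$.

The base model has pass@$k$ at most $k\,\mathbb E[p_x]$, which can be exponentially small for this $k$. The improvement does not require a no-prefix rollout ever to reproduce a training prefix. It does require stand-ins for the comparator's early contexts.

**Corollary 4.2 (Simulating rejection sampling).** Suppose Assumption 3.1 holds with $\pi=\mu\in\Pi$, $K=1$ and $G$ the support of $P^\mu$. With probability at least $1-\delta$ over Phase 1, the joint law of $x\sim\rho_0$ and $\mathrm{Resample}(x,g_0,\lceil2R/\varepsilon\rceil)$ is within total variation $\varepsilon$ of $P^\mu$.

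For a reward $f\in[0,1]$, the choice $r=e^{(f-1)/\beta}$ makes $\mu$ the maximizer of $\mathbb E f-\beta\,\mathrm{KL}(\cdot\,\|\,\pi^0)$. So the corollary also samples from the KL-regularized optimum. It needs only that one policy to be realizable, and $\beta$ does not appear in the cost.

## 5 What Prefixes Cannot Remove

The following bounds allow unlimited computation and any output policy. The output policy cannot call the verifier at test time.

**Proposition 5.1 (Cost with and without prefixes).** Fix integers $\ell\ge4$ and $d\ge1$. There are families of instances with binary steps, $|\Pi|=2^{d\ell}$ and $J_G=1$ as follows.

**(a)** For every integer $m\ge0$, there is a family with $H=\ell+m$, binary rewards and $p_x\le2^{-m}$, satisfying Assumption 3.1 with $(A,B,C,K)=(2,1,3,2^\ell)$. Every learner with at most $dK/64$ verifier calls has $\mathbb E J(\hat\pi)\le5/6$ on some instance.

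**(b)** For every $p\in[2^{-\ell},1/2]$, there is a family with $H=\ell$, rewards in $[0,1]$ and $p_x=p$, satisfying conditions 1 and 2 with $K=2^\ell p$ and $A=2$. Every learner without prefixes and with at most $dK/(64p)$ verifier calls has $\mathbb E J(\hat\pi)\le5/6$ on some instance.

Since $d\ge\log_2|\Pi|/H$, part (a) matches Theorem 3.2 up to polynomial factors in $H$. Part (b) is matched in the same sense by Phase 2 alone, run with $g_0=\pi^0$ and $R=K/p$.

***Several completions per prefix are necessary.*** PrefixMix normalizes its weights within a group of completions of one prefix. Without such groups, the theorem fails even at $K=1$.

**Proposition 5.2 (One completion per prefix).** For $H\ge3$, there is a family with $|\Pi|=2^H$, $J_G=1$ and $(A,B,C,K)=(2,1,3,1)$ with the following property. Every learner that verifies at most one completion per prefix, and makes fewer than $2^{H-2}$ calls, has $\mathbb E J(\hat\pi)\le1/3$ on some instance.

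PrefixMix solves this family with $O(H^4)$ calls for constant $\varepsilon$ and $\delta$.

> **Takeaway.** In the worst case, covering prefixes save the factor $1/p$ and leave the factor $K$.

## 6 Related Work and Discussion

***Conditioning on off-policy prefixes.*** Reverse curricula from a demonstration appear in Salimans and Chen (2018). Chang et al. (2024), Setlur et al. (2026) and Qu et al. (2026) apply resets to language models, and the first two give guarantees that use a realizable critic. If $\mu\in\Pi$ and the prefixes are cut from rejection-sampled traces, our assumption holds with $K=B=C=1$. In general the results are not nested: critic-based bounds need their representation assumption, but they do not pay a factor $K$.

***Policy search with resets.*** PSDP (Bagnell et al., 2003) needs no completeness when $\rho_h$ is exactly the comparator's state distribution. The difficulty begins at $C>1$. The closest positive result is that of Krishnamurthy et al. (2025), who obtain agnostic learning with hybrid resets in Block MDPs under pushforward concentrability. Theorem 3.2 places no restriction on the dynamics and needs coverage of only one policy, at the price of $K$. To our knowledge, it is the first guarantee for policy search with resets in terms of coverage conditioned on success. Propositions 5.1(a) and 5.2 adapt an idea from the lower bounds of Krishnamurthy et al. (2025) and Li (2026), in which extra reset states cancel the useful signal.

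***Coverage in post-training.*** Foster et al. (2025), Mousavi-Hosseini and Erdogdu (2026), Rajaraman et al. (2026) and Huang et al. (2026) study costs governed by coverage under the base model. Chen et al. (2025) connect likelihood training, coverage and best-of-$N$ performance. Our induction tracks their notion of coverage from one level to the next.

***Tools.*** Importance resampling is due to Rubin (1987), and the Jensen argument in Lemma A.2 is standard for particle methods (Andrieu et al., 2018). Fitting mixtures to importance-weighted samples is the basis of population Monte Carlo (Cappé et al., 2008). Lemma A.3 derives an online form of the competitive optimality of log-optimal portfolios (Bell and Cover, 1980) from Soft-Bayes. The oracle version follows greedy mixture fitting (Li and Barron, 1999). Our contribution is to show that these tools together stop error amplification across the horizon.

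***Limitations.*** We analyze PrefixMix, not REINFORCE on a single network. We assume that stand-ins exist and do not prove that real language models provide them. The constants $B$ and $K$ can be exponential in $H$. We do not claim optimal exponents for $A,B,C,H$ or $\varepsilon$.

## 7 Conclusion

The cost of learning from outcome rewards has two factors: the rarity of success, and the rarity of the target policy's solutions among successes. Covering prefixes and one-step exploration remove the first for any finite policy class, without imitation or a critic. In the worst case no algorithm removes the second.

## Appendix A: Omitted Proofs

We first prove a coverage statement for Phase 1, from which all the upper bounds follow. The lower bounds come next. Two auxiliary lemmas are proved in Section A.6.

### A.1 Proof of Theorem 3.2

Set

$$\eta=\frac{\varepsilon^2}{384\,BCKH},\qquad N=\frac6\eta,\qquad R=AB^2N,\qquad K'=\frac{4K}{\varepsilon},$$

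$$M=\Big\lceil\frac R{K'}\Big\rceil,\qquad n=\Big\lceil\frac1\eta\log\frac{2H|\Pi|}{\delta}\Big\rceil,\qquad n_0=\Big\lceil\frac{35R}{\varepsilon^2}\log\frac{4|\Pi|}{\delta}\Big\rceil.\tag{A.1}$$

**Proposition A.1.** Under Assumption 3.1, with probability at least $1-\delta/2$ over Phase 1, there is a set $G_0\subseteq G$ such that $P^\pi(G\setminus G_0)\le\varepsilon/2$ and $\pi(y\mid x)\le R\,g_0(y\mid x)$ on $G_0$.

*Proof.* We may assume that every trace in $G$ has positive probability under $P^\pi$.

***Step 1: From traces to suffixes.*** Let $\mu(y_{\le h}\mid x)$ be the marginal of $\mu(\cdot\mid x)$ on the first $h$ steps. The definition of $\mu$ gives

$$\mu(y\mid x)=\mu(y_{\le h}\mid x)\,\mu(y_{>h}\mid s_h).$$

Under $P^\pi$, the ratio $L_h=\mu(y_{\le h}\mid x)/\pi(y_{\le h}\mid x)$ is a nonnegative supermartingale with $L_0\le1$. Let $G'=G\cap\{\max_hL_h\le4/\varepsilon\}$. Ville's maximal inequality gives $P^\pi(G\setminus G')\le\varepsilon/4$. On $G'$, condition 1 gives, for every $h$,

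$$\pi(y_{>h}\mid s_h)\le KL_h\,\mu(y_{>h}\mid s_h)\le K'\mu(y_{>h}\mid s_h).\tag{A.2}$$

***Step 2: The invariant.*** For $1\le h\le H$, let $E_h$ be the set of traces with

$$\pi(y_{>h}\mid s_h)\le B^2N\,q_h(y_{>h}\mid s_h).$$

Every trace lies in $E_H$. For $0\le h<H$, condition 2 and $g_h=\kappa\circ q_{h+1}$ give

$$\pi(y_{>h}\mid s_h)\le R\,g_h(y_{>h}\mid s_h)\qquad\text{on }G\cap E_{h+1}.\tag{A.3}$$

***Step 3: The statistical event.*** Fix $1\le h<H$ and condition on the stages already run. Let $\nu_h(y\mid u)$ be the probability that $\mathrm{Resample}(u,g_h,M)$ returns $y$. The data at level $h$ are independent with law $D_h(u,y)=\rho_h(u)\nu_h(y\mid u)$. Define

$$\mathcal B_h=\{(u,y):\ \pi(y\mid u)>N\,q_h(y\mid u)\}.$$

By Lemma A.3, $D_h(\mathcal B_h)\le12\eta$ with probability at least $1-\delta/(2H)$. By a union bound, this holds at all levels with probability at least $1-\delta/2$. The rest of the argument is deterministic on this event.

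***Step 4: The loss at one level.*** Let $F_h=(G'\cap E_{h+1})\setminus E_h$. Split a trace in $F_h$ into its level-$h$ context $s$ and its completion $y$, and let $u$ be a stand-in for $s$. The two-sided bounds in (3.2) are preserved by mixing, so they apply to $q_h$ and $g_h$. By (A.2), (A.3) and $M\ge R/K'$,

$$\mu(y\mid u)\ge\frac{\pi(y\mid s)}{BK'},\qquad Mg_h(y\mid u)\ge\frac{M\pi(y\mid s)}{BR}\ge\frac{\pi(y\mid s)}{BK'}.$$

Lemma A.2 then gives $\pi(y\mid s)\le2BK'\nu_h(y\mid u)$. Since the trace is outside $E_h$,

$$\pi(y\mid u)\ge\pi(y\mid s)/B>BN\,q_h(y\mid s)\ge N\,q_h(y\mid u),$$

so $(u,y)\in\mathcal B_h$. Averaging over stand-ins and applying condition 3,

$$
\begin{aligned}
P^\pi(F_h)&=\sum_{s\in S_h}\sum_uP^\pi(s)\,T_h(u\mid s)\sum_{y:\,sy\in F_h}\pi(y\mid s)\\
&\le2BK'\sum_uC\rho_h(u)\sum_{y:\,(u,y)\in\mathcal B_h}\nu_h(y\mid u)\\
&\le24\,BCK'\eta=\frac{\varepsilon}{4H}.
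\end{aligned}
$$

***Step 5: Summing over levels.*** Let $G_0=G'\cap E_1$. A trace in $G'\setminus G_0$ lies in $E_H$ but not in $E_1$, so it lies in some $F_h$. Hence $P^\pi(G\setminus G_0)\le\varepsilon/4+\varepsilon/4$. Inequality (A.3) at $h=0$ gives the ratio bound on $G_0$. ∎

***Analysis of Phase 2.*** Condition on the event of Proposition A.1. For a trace drawn from $g_0$, let $Z_\sigma=r\min\{\sigma/g_0,R\}$. Then

$$\mathbb EZ_\sigma=\sum_{x,y}\rho_0(x)\,r(xy)\min\{\sigma(y\mid x),\,Rg_0(y\mid x)\}.$$

Thus $\mathbb EZ_\sigma\le J(\sigma)$ for every $\sigma$, and $\mathbb EZ_\pi\ge J_G-\varepsilon/2$. Also $0\le Z_\sigma\le R$ and $\mathbb EZ_\sigma^2\le R$.

By Bernstein's inequality, the empirical mean of $Z_\sigma$ deviates from its expectation by more than $\varepsilon/4$ with probability at most $2e^{-n_0\varepsilon^2/(35R)}\le\delta/(2|\Pi|)$. So with probability at least $1-\delta/2$,

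$$J(\hat\pi)\ge\mathbb EZ_{\hat\pi}\ge\mathbb EZ_\pi-\varepsilon/2\ge J_G-\varepsilon.$$

The number of calls is $(H-1)nM+n_0$, where $M=\lceil576AB^3CH/\varepsilon\rceil$. Substituting (A.1) gives the stated bound. ∎

### A.2 Proofs of Corollary 3.3 and Proposition 3.4

***Corollary 3.3.*** Let $\pi\in\Pi$ attain the minimum distance $\Delta$, and put $\lambda=1+1/\varepsilon\le2/\varepsilon$. Let $F$ be the event that $\pi(y_{\le h}\mid x)>\lambda\mu(y_{\le h}\mid x)$ for some $h\le H$. Partitioning $F$ by the first violating context gives $P^\mu(F)\le P^\pi(F)/\lambda$. Hence $\Delta\ge(1-1/\lambda)P^\pi(F)$, so $P^\pi(F)\le\Delta+\varepsilon$.

Let $G$ be the support of $P^\pi$ with $F$ removed. It lies in the support of $P^\mu$, so its traces are correct and $J_G\ge1-\Delta-\varepsilon$. Condition 1 holds with constant $\lambda$. Condition 3 holds with constant $\lambda C$, because $P^\pi(s)\le\lambda P^\mu(s)$ on $S_h$. Apply Theorem 3.2. ∎

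***Proposition 3.4.*** At each level, collect $n'$ independent outputs $(u_i,y_i)$ of Resample, and start from $q=\kappa$. Ask the oracle for a policy $\sigma$ that maximizes the number of $i$ with $y_i\ne\bot$ and

$$\sigma(y_i\mid u_i)>(3/\eta)\,q(y_i\mid u_i).$$

If this number is at least $3\eta n'$, set $q\leftarrow(1-\eta)q+\eta\sigma$ and repeat. Otherwise return $q_h=q$.

Consider the potential $\sum_{i:\,y_i\ne\bot}\log\big(q(y_i\mid u_i)/\kappa(y_i\mid u_i)\big)$. It is well defined because $g_h\le A^H\kappa$. It starts at $0$ and never exceeds $n'H\log A$. An update raises at least $3\eta n'$ terms by more than $1$, and lowers each other term by at most $2\eta$. The net gain is at least $\eta n'$, so there are at most $U=\lceil H\log A/\eta\rceil$ updates.

The output therefore belongs to a fixed set of at most $(|\Pi|+1)^U$ mixtures. Suppose a mixture $q$ in this set has $D_h\{\pi>(3/\eta)q\}>12\eta$. By the multiplicative Chernoff bound, fewer than $3\eta n'$ samples land in this event with probability at most $e^{-3\eta n'}$. Take

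$$n'=\Big\lceil\eta^{-1}\big(U\log(|\Pi|+1)+\log(2H/\delta)\big)\Big\rceil.$$

With probability at least $1-\delta/(2H)$, the procedure stops at no such mixture. This gives the bound $D_h(\mathcal B_h)\le12\eta$ of Step 3, and the other steps are unchanged. Phase 2 is one further oracle call. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

Both proofs take place on the event of Proposition A.1.

***Theorem 4.1.*** Let $v(x)=P^\pi(G_0\mid x)\in[0,1]$. Traces in $G_0$ are correct by condition 1, so $g_0$ solves $x$ with probability at least $v(x)/R$. By concavity, its pass@$k$ on $x$ is at least

$$1-e^{-kv(x)/R}\ge v(x)\,(1-e^{-k/R})\ge v(x)-\varepsilon/2.$$

Average over $x$ and use $\mathbb E\,v(x)\ge J_G-\varepsilon/2$. ∎

***Corollary 4.2.*** On $G_0$ we have $\mu\le Rg_0$. By Lemma A.2, each such response is returned with probability at least $\mu(y\mid x)/(1+\varepsilon/2)$. Since $P^\mu(G_0)\ge1-\varepsilon/2$, the two joint laws share mass at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. ∎

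### A.4 Proof of Proposition 5.1

***Common construction.*** Let $\pi^0$ and $\kappa$ be uniform on bits. Each context displays a group $j\in[d]$, and groups are equally likely. For $\theta=(\theta_1,\dots,\theta_d)\in(\{0,1\}^\ell)^d$, the policy $\pi_\theta$ emits bit $h+1$ of the string $\theta_j0^m$ at any level-$h$ context of group $j$. In part (b), $m=0$. Let $\Pi$ consist of these policies. Draw $\theta$ uniformly, take $\pi=\pi_\theta$, and let $G$ be its support. Condition 2 holds with $A=2$.

***Instances for (a).*** Each group has $X$ equally likely problems, and $X$ equally likely prefixes at each level $1\le h<H$. All are distinct identifier strings. An identifier at level $h$ has a hidden table of independent fair bits, indexed by $\{0,1\}^{\max(\ell-h,0)}$. A completion is correct if its bits in positions up to $\ell$ select an entry equal to $1$ and its later bits are all zero. Finally, in the table of every *problem* of group $j$, overwrite entry $\theta_j$ with $1$.

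Then $J_G=1$ and $p_x\le2^{-m}$. The law $\mu(\cdot\mid x)$ is uniform on at most $2^\ell$ responses, so condition 1 holds with $K=2^\ell$.

A context $s\in S_h$ inherits a subtable from its problem. A level-$h$ prefix with the same group and the same table is a stand-in for $s$ with $B=1$. The inherited table is uniform over the half of all tables that have a $1$ in one specified entry. A prefix table is uniform over all tables. Let $T_h(\cdot\mid s)$ be uniform over the matching prefixes. There are finitely many groups, levels and tables. By the law of large numbers, condition 3 holds with $C=3$ with probability tending to one as $X\to\infty$.

***Instances for (b).*** Each group has one problem. Response $\theta_j$ earns $1$ and every other response earns $b$, where $b+(1-b)2^{-\ell}=p$. Then $0\le b\le1/2$, and $\mu(\theta_j\mid x)=2^{-\ell}/p$ gives $K=2^\ell p$.

***The lower bound.*** In both parts the budget is $Q=d2^\ell/64$. Put $t=2^\ell/8$. Let *world $j$* use the same randomness as the real instance, except that $\theta_j$ gets no special treatment. In (a) its entries are not overwritten, and in (b) it earns $b$. The learner's run and test response in world $j$ are independent of $\theta_j$.

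Let $j$ be the group of the test problem, and consider two events.

- The real run makes more than $t$ calls on problems of group $j$. At most $Q/t=d/8$ groups receive that many calls, so this has probability at most $1/8$.
- In world $j$, the test response or one of the first $t$ calls on problems of group $j$ begins with $\theta_j$. This has probability at most $(t+1)2^{-\ell}\le3/16$.

If neither event occurs, induction over the calls shows that the real run and the run in world $j$ coincide. Their test rewards then coincide too.

In (b), the test reward in world $j$ is $b\le1/2$. In (a), its mean is at most $1/2+Q/X$, because the table of an unqueried problem is independent of the response. So the mean real reward is at most $13/16$ in (b), and at most $13/16+Q/X$ in (a).

In (a), condition on the coverage event and take $X$ large. Since $13/16<5/6$, some instance in each family has $\mathbb EJ(\hat\pi)\le5/6$. ∎

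### A.5 Proof of Proposition 5.2

Use the policy class above with $d=1$, $\ell=H$ and $m=0$. There is one problem, and its only correct response is a uniform $\theta\in\{0,1\}^H$. Thus $K=1$.

Each level $1\le h<H$ has $X$ equally likely prefixes, with independent fair hidden types. After a prefix of the first type, only $\theta_{>h}$ is correct. After a prefix of the second type, every completion except $\theta_{>h}$ is correct. Prefixes of the first type are stand-ins with $B=1$, so $C=3$ is valid with probability tending to one as $X\to\infty$.

The first verifier reply on any prefix is a fair bit, independent of $\theta$ and of the history. Replies on the problem are zero until $\theta$ is submitted. Until then, the run can be simulated without knowing $\theta$. With $Q<2^{H-2}$ calls, the probability that $\theta$ is submitted on the problem or produced at test time is at most $(Q+1)2^{-H}\le1/4$. Conditioning on the coverage event for large $X$ gives the claim. ∎

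### A.6 Auxiliary Lemmas

**Lemma A.2 (Resampling).** If $\mu(y\mid u)>0$ and $g(y\mid u)>0$, then $\mathrm{Resample}(u,g,M)$ returns $y$ with probability at least

$$\Big(\frac1{\mu(y\mid u)}+\frac1{Mg(y\mid u)}\Big)^{-1}.$$

*Proof.* Suppress $u$. The weight of $y$ is $\omega(y)=V\mu(y)/g(y)$, and a draw from $g$ has mean weight at most $V$. Let $S$ be the total weight of $M-1$ independent draws, so $\mathbb ES\le MV$. By symmetry and Jensen's inequality, the probability of returning $y$ is

$$Mg(y)\,\mathbb E\,\frac{\omega(y)}{\omega(y)+S}\ \ge\ \frac{Mg(y)\,\omega(y)}{\omega(y)+MV}.$$

Substituting $\omega(y)$ gives the claim. ∎

**Lemma A.3 (Mixtures retain coverage).** Let $0<\eta\le1/2$, $\delta'\in(0,1)$ and $n\ge\eta^{-1}\log(|\Pi|/\delta')$. Run update (3.1) from uniform weights on $n$ independent samples from any law $D$ on pairs $(u,y)$, where $y$ may be $\bot$. Let $\bar q=\frac1n\sum_tq^t$. For each fixed $\pi\in\Pi$, with probability at least $1-\delta'$,

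$$D\big\{(u,y):\ y\ne\bot,\ \pi(y\mid u)>(6/\eta)\,\bar q(y\mid u)\big\}\le12\eta.$$

*Proof.* The weights stay positive and sum to one. Let $I_t$ indicate that sample $t$ has $y\ne\bot$ and $\pi(y\mid u)>(3/\eta)q^t(y\mid u)$.

If $I_t=1$, then $q^t(y\mid u)>0$, and the weight of $\pi$ is multiplied by more than $e$. Otherwise it is multiplied by at least $1-\eta\ge e^{-2\eta}$. Since this weight starts at $1/|\Pi|$ and never exceeds one,

$$\sum_tI_t\le\log|\Pi|+2\eta n.$$

Let $a_t$ be the conditional mean of $I_t$ given the past. Then $\mathbb E[e^{-I_t}\mid\text{past}]=1-(1-e^{-1})a_t\le e^{-a_t/2}$. Hence $\exp\sum_t(a_t/2-I_t)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta'$,

$$\sum_ta_t\le2\log(|\Pi|/\delta')+4\eta n\le6\eta n.$$

For any pair $(u,y)$, at least half of the indices $t$ have $q^t(y\mid u)\le2\bar q(y\mid u)$. If $\pi(y\mid u)>(6/\eta)\bar q(y\mid u)$, each of those indices has $\pi(y\mid u)>(3/\eta)q^t(y\mid u)$. The $D$-probability of such pairs is therefore at most $\frac2n\sum_ta_t\le12\eta$. ∎
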